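# On the Size of Flow Networks for Kantorovich-Wasserstein Distances between 2D-Histograms: from Linear to Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many arcs an uncapacitated flow network needs in order to compute the Kantorovich-Wasserstein distance of order one between every pair of histograms on a square grid with $n$ bins. The network may have arbitrary auxiliary nodes and real costs, but it does not depend on the histograms. Bassetti, Gualandi and Veneroni gave exact networks with $O(n)$ arcs for the 1-norm and the $\infty$-norm, and a network with about $6n^2/\pi^2$ arcs that is exact for every norm. We determine how far both results can be improved.

(i) For $1<p<\infty$, an exact network for the $p$-norm needs $\Omega(np\log(1+n/p))$ arcs. For finite $p=p(n)\ge2$, quadratic size is necessary if and only if $p=\Omega(n)$.

(ii) Every fixed norm has exact networks with $o(n^2)$ arcs. No better rate holds for all norms, even among smooth strictly convex norms uniformly close to the Euclidean one. Every exponent in $[1,2)$ is the optimal exponent of some norm.

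(iii) Exact networks of linear size exist if and only if the unit ball is a polygon whose vertices have rational directions. For every polygonal norm we determine the optimal size, exact or approximate, up to a constant factor.

## 1. Introduction

The Kantorovich distance between two histograms with $n$ bins is the value of a transportation problem with $n^2$ variables. When the bins form a grid and the ground distance is a norm, the complete bipartite graph can often be replaced by a much smaller network. The number of arcs governs the memory used by a solver. Since minimum cost flows with polynomially bounded integer data can be found in almost linear time [6], it also largely governs the theoretical running time.

Bassetti, Gualandi and Veneroni [3] developed this approach for three norms. For the 1-norm, treated earlier in [11], and for the $\infty$-norm, they obtain exact networks with $O(n)$ arcs. For the 2-norm they join all pairs of mutually visible bins, which takes $(6/\pi^2+o(1))n^2$ arcs. Their argument shows that this visibility network is exact for every norm. They also approximate the Euclidean case to relative error $\varepsilon$ with $O(n/\varepsilon)$ arcs.

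In this paper, we ask which norms admit exact networks of linear size, and which ones require quadratic size. For subgraphs of the complete graph the second question has an easy answer in the strictly convex case, since no arc of the visibility network can be removed. We therefore allow arbitrary auxiliary nodes, which need not be points of the plane, and arbitrary costs. Counting parameters gives no superlinear bound in this model, because a norm takes only $O(n)$ values on the grid.

We introduce a quantity $D$, the *depth* of the norm on the grid, and prove that every exact network has at least $nD/48$ arcs. Conversely, we construct exact networks with $o(n^2)$ arcs whenever $D=o(n)$, uniformly over all norms. Depth is thus the only obstruction to subquadratic size. In particular, the visibility network of [3] is optimal up to a constant factor for the $p$-norms with $n\le p<\infty$, although $O(n)$ arcs suffice for $p=\infty$.

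Our lower bounds concern networks that work for all pairs of histograms. They do not apply to general linear programs, or to algorithms that adapt the network to the input. Those of order $n^{1+c}$ use exactness in an essential way, since their proofs distinguish exponentially small differences in cost.

**Related Works.** Auxiliary nodes give exact networks with $O(n^{3/2})$ arcs for separable costs, such as the squared Euclidean distance [2]. Gudmundsson, Klein, Knauer and Smid [7] use them for the 1-norm on arbitrary planar point sets, and show that $\Theta(n\log n)$ is the worst-case size of a Manhattan network. This is the closest precedent for our result on polygonal norms. Chang and Ophelders [5] realize cyclic Monge distance matrices by planar graphs whose size is worst-case optimal among planar graphs. Lower bounds for Euclidean spanners, with Steiner points located in the ambient space, are proved in [4, 10], and spanners of the grid are studied in [13]. We are not aware of an earlier lower bound of order $n^{1+c}$ for unrestricted networks and a norm on the grid.

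Three ideas in our proofs come from elsewhere. Families of translated, almost disjoint paths appear in the lower bounds for shifting graphs of Pippenger and Valiant [12]. Lemma 3.6 adapts the sliding window method of van Herk [9]. In Section 4.2 we recover a cost as the difference of two subset sums, as in the local decoding of the Hadamard code.

**Outline.** In Section 2 we fix the model and state the two general bounds. In Section 3 we apply them to $p$-norms, to arbitrary fixed norms and to polygonal norms. The general bounds are proved in Section 4.

## 2. Background

In this section, we fix the notation and state the estimates on which the rest of the paper is based. For Dirichlet's approximation theorem, Farey sequences, continued fractions and the density of coprime pairs we refer to [8].

### 2.1. Kantorovich distance and flow networks

Let $N\ge2$, $X=\{0,\dots,N-1\}^2$ and $n=N^2$. Given a norm $\|\cdot\|$ on $\mathbb R^2$ and probability vectors $\mu,\nu$ on $X$, set
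$$\mathcal W(\mu,\nu)=\min_{\pi}\sum_{x,y\in X}\|y-x\|\,\pi(x,y),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

A *network* is a finite directed graph $G=(V,E)$ with costs $c:E\to\mathbb R$ and no negative cycle, together with two maps $\mathrm{in},\mathrm{out}:X\to V$. The nodes $\mathrm{in}(x)$ and $\mathrm{out}(x)$ are called *terminals*, and they may coincide, as they do in [3]. Let $F_G(\mu,\nu)$ be the minimum cost of an uncapacitated flow with supply $\mu(x)$ at $\mathrm{in}(x)$ and demand $\nu(y)$ at $\mathrm{out}(y)$.

For $0\le\varepsilon\le1$, the network is *$\varepsilon$-accurate* if $\mathcal W\le F_G\le(1+\varepsilon)\mathcal W$ for all $\mu,\nu$. It is *exact* if this holds with $\varepsilon=0$. We write $m(N,\varepsilon)$ for the least number of arcs of an $\varepsilon$-accurate network, and $m(N)=m(N,0)$.

Let $d_G(x,y)$ be the cost of a shortest path from $\mathrm{in}(x)$ to $\mathrm{out}(y)$. By flow decomposition [1], $F_G$ is the optimal transportation cost for $d_G$. Testing on Dirac masses, we see that $G$ is $\varepsilon$-accurate if and only if
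$$\|y-x\|\le d_G(x,y)\le(1+\varepsilon)\|y-x\|\qquad\forall\,x,y\in X.\tag{2.1}$$
In this case the nodes $\mathrm{in}(x)$ are distinct and each has an outgoing arc. Hence $n\le m(N,\varepsilon)\le n^2$.

### 2.2. Blocks

A *block* is a network with $2n$ distinct terminals, in which no arc enters a node $\mathrm{in}(x)$, no arc leaves a node $\mathrm{out}(y)$, and $d_G(x,y)\ge\|y-x\|$ for all $x,y$. The value $+\infty$ is allowed. The block *serves* the pair $(x,y)$ if equality holds, and $y-x$ is the *displacement* of the pair.

If several blocks are glued along their terminals, the resulting distance is the minimum of their distances. To build an exact network, it is therefore enough to serve every pair by some block. A single pair can always be served by one *direct arc*.

### 2.3. Excess and rigid vectors

The *height* of $v=(v_1,v_2)$ is $|v|=\max(|v_1|,|v_2|)$. A *minorant* is a linear functional $\lambda$ with $\lambda\le\|\cdot\|$. The *excess* of $v$ over $\lambda$ is
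$$e_\lambda(v)=\|v\|-\lambda(v)\ge0.$$

The function $h(\theta)=\|(1,\theta)\|$ is convex, so $\sigma=h''$ is a nonnegative measure. Every supporting line of $h$ at a point $\zeta$ extends to a minorant $\lambda$ with $e_\lambda(1,\zeta)=0$, and we say that $\lambda$ *supports the norm at $\zeta$*. If $J$ is the closed interval with endpoints $\zeta$ and $\theta$, and $J^\circ$ is its interior, then
$$\int_{J^\circ}|\theta-\theta'|\,d\sigma(\theta')\le e_\lambda(1,\theta)\le\int_{J}|\theta-\theta'|\,d\sigma(\theta').\tag{2.2}$$
The second inequality is an equality if $\theta\ge\zeta$ and $\lambda$ comes from the left tangent at $\zeta$.

For $v\in\mathbb Z^2\setminus\{0\}$, define
$$K_\varepsilon(v)=\{u\in\mathbb Z^2:\ \|v+u\|+\|v-u\|\le2(1+\varepsilon)\|v\|\}.$$
By the triangle inequality, every $u\in K_\varepsilon(v)$ satisfies $\|u\|\le2\|v\|$. We call $v$ *rigid* if $K_0(v)=\{0,v,-v\}$. A rigid vector is *primitive*, that is, its coordinates are coprime.

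### 2.4. Lower and upper bounds: main ideas

A *chain* of length $D$ is a sequence of lattice vectors $v^1,\dots,v^D$ of height at most $N/2$, together with a minorant $\lambda$, such that the excesses $\delta_i=e_\lambda(v^i)$ are positive and $\delta_{i+1}\le\delta_i/2$. The *depth* $D(N)$ is the largest length of a chain of rigid vectors.

**Proposition 2.1.** *Suppose that a chain of length $D$ satisfies $\#K_\varepsilon(v^i)\le K$ and $\varepsilon\|v^i\|\le\delta_i$ for all $i$. Then*
$$m(N,\varepsilon)\ge\frac{nD}{16K}.$$

**Theorem 2.2.** *There is an absolute constant $C$ such that, for every norm and all integers $N,k\ge2$,*
$$\frac{n\,D(N)}{48}\ \le\ m(N)\ \le\ C\,\frac{\log k}{k}\,n^2+C^k\,n\,\bigl(1+D(N)\bigr).$$
*In particular, even if the norm varies with $N$, one has $m(N)=\Omega(n^2)$ if and only if $D(N)=\Omega(n)$, and $m(N)=o(n^2)$ if and only if $D(N)=o(n)$.*

For the lower bound, we extend $\lambda$ to a potential on the network. The paths that serve the translates of $v^i$ are almost disjoint and have reduced cost about $\delta_i$. A single arc can contribute appreciably to only boundedly many of these scales.

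For the upper bound, we let $k$ thin bundles of pairs that cross at a common point use the same arcs. A path that changes bundle makes a turn. The cost of the turn covers the errors created by the sharing, unless $\sigma$ grows very fast near the direction of one of the bundles. Many such directions produce a long chain.

## 3. Size of flow networks for 2D-histograms

We first state the results for the different ground distances. The proofs follow in Section 3.4.

### 3.1. $L_p$ ground distances

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for the $p$-norm,*
$$m(N)\ge c\,n\,p\log\Bigl(1+\frac np\Bigr)\qquad\text{if }1<p<\infty,$$
$$m(N)\le C\,n^2\,\frac{\log\log(n/p)}{\log(n/p)}\qquad\text{if }2\le p\le \frac n{16}.$$
*Hence, for $2\le p=p(N)<\infty$, one has $m(N)=\Theta(n^2)$ if and only if $p=\Omega(n)$.*

Consequently, no construction that is exact for all norms can improve on the worst-case size of the visibility network by more than a constant factor.

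### 3.2. A fixed ground distance

If the norm is fixed while $N$ grows, an unbounded factor can always be saved. However, this factor may grow arbitrarily slowly.

**Theorem 3.2.**

*(a) For every norm, $m(N)=o(n^2)$.*

*(b) Let $\psi(N)\to0$ and $0<\eta<1$. There is a strictly convex norm, of class $C^\infty$ away from the origin, such that $(1-\eta)\|\cdot\|_2\le\|\cdot\|\le\|\cdot\|_2$ and $m(N)\ge\psi(N)\,n^2$ for all large $N$.*

*(c) For every $\alpha\in[1,2)$ there is a norm with $m(N)=\Theta(n^\alpha)$.*

### 3.3. Polygonal ground distances

A polygon is *rational* if each of its vertices is a multiple of a lattice vector. For a polygonal norm, let $\kappa(T)$ be the number of continued fraction convergents with denominator at most $T$, summed over the irrational slopes $v_2/v_1$ of the vertices $v$ of the unit ball.

**Theorem 3.3.**

*(a) If the unit ball is a rational polygon, then $m(N)=\Theta(n)$. For every other norm, $m(N)/n\to\infty$.*

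*(b) For every polygonal norm and $0\le\varepsilon\le1$,*
$$m(N,\varepsilon)=\Theta\bigl(n\,(1+\kappa(T))\bigr),\qquad T=\min(N,\varepsilon^{-1/2}),$$
*where the constants depend only on the norm.*

For example, the regular octagon with vertices on the axes has $m(N)=\Theta(n)$. After a rotation by $\pi/8$ its vertex slopes are quadratic irrationals, and $m(N)=\Theta(n\log n)$.

The same method shows that the constant in the $O(n)$ Euclidean approximation of [3] must diverge as the error tends to zero, whatever network is used.

**Proposition 3.4.** *For the 2-norm, $m(N,\varepsilon)\ge c\,n\log\min(N,1/\varepsilon)$ with an absolute constant $c>0$.*

### 3.4. Proofs of Sections 3.1–3.3

We need three lemmas. Call $\theta$ an *extreme slope* if $(1,\theta)$ is a multiple of an extreme point of the unit ball. Near any other slope $h$ is affine, so every point of the support of $\sigma$ is an extreme slope. Write $\omega_\theta(v)=v_2-\theta v_1$.

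**Lemma 3.5.**

*(a) A primitive vector that is a multiple of an extreme point is rigid.*

*(b) If $\theta$ is an extreme slope and $u\in K_0(v)$, then $|\omega_\theta(u)|\le|\omega_\theta(v)|$.*

*(c) Let $\theta$ be an extreme slope and $M\ge2$ an integer. Among the lattice vectors with first coordinate in $[1,M]$, let $v=(a,b)$ minimize $|\omega_\theta|$, with $a$ as small as possible. Then $|\omega_\theta(v)|\le1/(M+1)$. If $b/a$ lies strictly between two extreme slopes, then $v$ is rigid.*

*Proof.* If $u\in K_0(v)$, the triangle inequality for $v+u$ and $v-u$ is an equality. Hence the norm is linear on the cone spanned by these two vectors.

(a) By extremality, $v+u$ and $v-u$ are nonnegative multiples of $v$. Since $v$ is primitive, $u\in\{0,\pm v\}$.

(b) Otherwise $v+u$ and $v-u$ lie strictly on opposite sides of the line $\omega_\theta=0$. This line then meets the interior of a segment on the boundary of the unit ball, which contradicts extremality.

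(c) The first claim is Dirichlet's theorem. Let $\theta'<b/a<\theta''$ be extreme slopes, and let $u\in K_0(v)$ with $u_1\ge0$. By (b), $\omega_{\theta'}(v-u)\ge0\ge\omega_{\theta''}(v-u)$, and subtracting gives $u_1\le a$. Moreover $|\omega_\theta(u)|\le|\omega_\theta(v)|\le1/3$. If $u_1=0$, this forces $u=0$. Otherwise $u_1=a$ by the choice of $v$. Then $|u_2-b|\le2/3$, so $u=v$. ∎

Given a finite set $U$ of lattice vectors in one closed quadrant, the *stencil block* of $U$ is a copy of $X$ with arcs $z\to z+u$ of cost $\|u\|$ for $u\in U$, joined to the terminals by arcs of cost zero. It has at most $(\#U+2)n$ arcs. If $y-x=\sum_u A_uu$ with integers $A_u\ge0$, all partial sums stay in the rectangle spanned by $x$ and $y$. The block then contains a path of cost $\sum_u A_u\|u\|$ for $(x,y)$.

A cone is *unimodular* if it is spanned by a basis of $\mathbb Z^2$. If $U$ contains this basis and the norm is linear on the cone, the stencil block serves all displacements in the cone.

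**Lemma 3.6.** *Let $v,u$ be a basis of $\mathbb Z^2$ and let $L\ge1$ be an integer. Suppose that $\operatorname{cone}(v,v+Lu)$ lies in a closed quadrant and that the norm is linear on it. Then a block with at most $8n$ arcs serves all displacements in this cone.*

*Proof.* The stencil block of $\{v+iu:0\le i\le L\}$ serves these displacements, since consecutive vectors form a basis. We simulate its arcs with fewer ones.

Cut each lattice line parallel to $u$ into segments of $L+1$ consecutive points. Add two copies $X^+$ and $X^-$ of $X$. In $X^\pm$, put an arc $z\to z\pm u$ whenever both points belong to $X$ and to the same segment. Join each node of $X^\pm$ to the same point of the main copy.

The window $\{z+v+iu:0\le i\le L\}$ consists of a final part of one segment and a possibly empty initial part of the next. Join the main copy of $z$ to the $X^+$-copy of the first point of $X$ in the final part, and to the $X^-$-copy of the last point of $X$ in the initial part, when these exist. One excursion through $X^\pm$ now leads from $z$ exactly to the points of $X$ in its window.

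Let $\lambda$ be the linear functional that equals the norm on the cone. Give each arc from a copy of $z$ to a copy of $z'$ the cost $\lambda(z'-z)$. All cycles have cost zero, and the distances between terminals are those of the stencil block. Including the terminal arcs, there are at most $8n$ arcs. ∎

For a nonzero finite measure $\sigma$ on $(0,\infty)$ with finite first moment, define the norm
$$\|v\|_\sigma=\int\max(|v_2|,\theta|v_1|)\,d\sigma(\theta).$$
The functional $\lambda(v)=v_1\int\theta\,d\sigma$ is a minorant, and $e_\lambda(1,\theta)=\int(|\theta|-\theta')_+\,d\sigma(\theta')$. In particular $h''=\sigma$ on $(0,\infty)$.

**Lemma 3.7.** *Let $v^i=(a_i,b_i)$, $i\ge0$, be primitive vectors with positive coordinates and slopes $1\ge\theta_0>\theta_1>\cdots$. Let $\sigma_i$ be measures with mass and first moment at most one, such that $\min\operatorname{supp}\sigma_i=\theta_{i+1}$. If the weights $\rho_i>0$ decrease fast enough, the norm defined by $\sigma=\sum_i\rho_i\sigma_i$ satisfies*
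$$D(N)\ge\#\{i\ge1:|v^i|\le N/2\}\qquad\forall N.$$

*Proof.* For $i\ge1$ we have $\theta_i\in\operatorname{supp}\sigma$, so $v^i$ is rigid by Lemma 3.5(a). Only the measures $\sigma_l$ with $l\ge i$ contribute to $\delta_i=e_\lambda(v^i)$. With $c_i=\int(\theta_i-\theta)_+\,d\sigma_i>0$, we get
$$\delta_i\ge c_i\rho_i,\qquad\delta_{i+1}\le a_{i+1}\sum_{l>i}\rho_l.$$
Thus $\delta_{i+1}\le\delta_i/2$ for all $i$, provided that $\rho_{i+1}\le\rho_i\min\bigl(1/2,\,c_i/(4a_{i+1})\bigr)$ for all $i$. ∎

*Proof of Theorem 3.1.* All primitive vectors are rigid by Lemma 3.5(a).

*Lower bound.* Since $m(N)\ge n$ and $p\log(1+n/p)\le n$, we may assume that $N$ is large. For $p<2$, the vectors $(4^i,1)$, taken in decreasing order with $\lambda=0$, give $D(N)\ge c\log N$. This suffices.

Let $p\ge2$, $M=\lfloor N/2\rfloor$ and $\lambda(v)=v_1$. If $v=(a,b)$ has $a>0$ and slope $\theta\in(0,1]$, concavity of $t\mapsto(1+t)^{1/p}$ gives
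$$(\ln2)\,\frac{a\theta^p}{p}\le e_\lambda(v)\le\frac{a\theta^p}{p}.$$
Consider two such vectors with first coordinates in $(M/2,M]$. If the logarithms of their slopes differ by at least $2/p$, their excesses differ by a factor of at least $\exp(2)(\ln2)/2>2$.

For each $B=16^i\le M/4$, consider the primitive vectors with $M/2<a\le M$ and $B<b\le2B$. Their number is at least $\frac M4\sum_{B<b\le2B}\varphi(b)/b\ge cBM$, where $\varphi$ is Euler's function. Their slopes lie in $(B/M,4B/M)$ and are $M^{-2}$-separated, so the logarithms of the slopes are $1/(4BM)$-separated.

Keep every $\lceil8BM/p\rceil$-th vector in order of slope. At least $c\min(p,BM)$ vectors remain, and the logarithms of their slopes are $2/p$-separated. Slopes that belong to different values of $B$ differ by a factor of at least $4$, and $\ln4>2/p$. Therefore
$$D(N)\ge c\sum_B\min(p,BM).$$
The numbers $BM$ form a geometric progression from $M$ to at least $M^2/64$. The sum is thus $\Omega(p\log N)$ if $p\le M$, it is $\Omega(p\log(1+n/p))$ if $M<p\le M^2/64$, and it is $\Omega(n)$ otherwise. Theorem 2.2 gives the lower bound.

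*Upper bound.* Put $\eta=p/n$ and fix a minorant $\lambda$. By symmetry, it is enough to count the vectors of a rigid chain that satisfy $|v_2|\le v_1$. On $[-1,1]$,
$$h''(\theta)=(p-1)|\theta|^{p-2}(1+|\theta|^p)^{1/p-2}\ge|\theta|^p/4.$$
Hence, on a closed subinterval of length $\eta$ where $|\theta|\ge\eta$, the nonnegative function $e_\lambda(1,\cdot)$ is at least $\eta^{p+2}/32$ at one of the endpoints.

It follows that $\{\theta\in[-1,1]:e_\lambda(1,\theta)<\eta^{p+2}/32\}$ is an interval of length at most $4\eta$. It contains the slopes of at most $4p+1$ primitive vectors of height at most $N$. The other vectors of the chain have excess in $[\eta^{p+2}/32,\,2N]$. Therefore $D(N)=O(p\log(n/p))$. We conclude by Theorem 2.2 with $k=\max(2,\lfloor c\log(n/p)\rfloor)$ and $c$ small. ∎

*Proof of Theorem 3.2.* (a) By Theorem 2.2 it suffices to prove that $D(N)=o(n)$. Suppose that, along a sequence of values of $N$, there are chains of length $\Omega(n)$ with minorants $\lambda_N$. We may assume that $\lambda_N\to\lambda$. The set $Z=\{e_\lambda=0\}$ is a closed convex cone.

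The excesses in a chain are $O(N)$ and halve at each step, so all but $O(\log N)$ of them are at most $1/N$. For the corresponding vectors, $e_\lambda(v)/|v|\to0$ uniformly. By compactness, their directions are within $o(1)$ of $Z$, so only $o(n)$ of them lie outside $Z$.

On $Z$, the excess $e_{\lambda_N}$ equals the linear functional $\lambda-\lambda_N$. If this functional is zero, no vector of the chain lies in $Z$. Otherwise the excess on $Z$ is proportional to the distance from a line through the origin. These distances are $O(N)$ and halve along the chain. Hence all but $O(\log N)$ of the vectors in $Z$ lie within distance one of the line, and there are $O(N)$ such vectors. The chain has length $o(n)$, a contradiction.

(b) For each $l\ge1$, the number of primitive vectors in the positive quadrant with slope in $(\eta/(l+1),\eta/l]$ and height at most $N/2$ is asymptotic to a positive multiple of $n$. Choose $N_1<N_2<\cdots$ such that this number is at least $48|\psi(N)|n+1$ for $N\ge N_l$. From the $l$-th interval take all primitive vectors of height at most $N_{l+1}$. List all the chosen vectors as $v^0,v^1,\dots$ by decreasing slope.

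Choose $\beta_i\in C^\infty(\mathbb R)$ with values in $[0,1]$, vanishing exactly on $(-\infty,\theta_{i+1}]$ and equal to one on $[\theta_0,\infty)$. Apply Lemma 3.7 with
$$d\sigma_i=\beta_i(\theta)(1+\theta^2)^{-3/2}\,d\theta.$$
Let the weights decrease so fast that $\chi=\sum_i\rho_i\beta_i$ is smooth on $\mathbb R$, and normalize them so that $\sum_i\rho_i=1$. For $N_l\le N<N_{l+1}$ we obtain $D(N)\ge48\psi(N)n$, and hence $m(N)\ge\psi(N)n^2$.

It remains to check the properties of the norm. We have $h''(\theta)=\chi(|\theta|)(1+\theta^2)^{-3/2}$, which is smooth and is positive for $\theta\ne0$. So the norm is strictly convex, and it is smooth off the vertical axis. Replacing $\chi$ by $1$ on $(0,\infty)$ gives the Euclidean norm. Therefore
$$\|v\|_2-\|v\|_\sigma=\int_0^{\theta_0}\max(|v_2|,\theta|v_1|)\,\frac{1-\chi(\theta)}{(1+\theta^2)^{3/2}}\,d\theta\ \in\ [0,\eta\|v\|_2].$$
Near the vertical axis this difference is a constant multiple of $|v_2|$, which gives smoothness there too.

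(c) For $\alpha=1$ take the 1-norm. For $\alpha>1$ we apply Lemma 3.7 with $\sigma_i$ equal to the unit mass at $\theta_{i+1}$. We use a sequence that starts at $v^0=(1,1)$ and has $\Theta(M^{2\alpha-2})$ vectors of height at most $M$. This gives $m(N)=\Omega(n^\alpha)$.

The resulting norm is symmetric in both axes. It is linear on $\operatorname{cone}((0,1),v^0)$ and on each $\operatorname{cone}(v^i,v^{i+1})$. Stencil blocks with $O(n)$ arcs serve the first of these cones and the horizontal displacements. For the upper bound, it remains to serve the displacements $(a,b)$ with $0<b\le a<N$.

If $\alpha\le3/2$, take $v^i=(\lfloor(i+1)^s\rfloor,1)$ with $s=1/(2\alpha-2)\ge1$. The displacements lie in the $O(n^{\alpha-1})$ cones $\operatorname{cone}(v^i,v^{i+1})$ with $|v^i|<N$. Lemma 3.6, with $u=(1,0)$, applies to each of them.

If $\alpha>3/2$, define $s>0$ by $2\alpha-2=2-1/(1+s)$. For every integer $l\ge1$, take all primitive $(a,b)$ with $l\le a/b<l+1$ and $1\le b\le\lceil l^s\rceil$. The number of these vectors with height at most $M$ is at most
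$$\sum_{l\le M}\min(\lceil l^s\rceil,M/l)^2=O(M^{2\alpha-2}),$$
and the values $l\le cM^{1/(1+s)}$ give a matching lower bound. Consecutive vectors correspond to Farey neighbours, so they span unimodular cones. The stencil block of the vectors of height less than $N$ serves all the remaining displacements, and it has $O(n^\alpha)$ arcs. ∎

*Proof of Theorem 3.3.* For an irrational slope $\theta$ with convergents $b_i/a_i$, put $v^i=(a_i,b_i)$. We use the following standard facts:

- consecutive vectors $v^i,v^{i+1}$ form a basis of $\mathbb Z^2$, and $v^{i+2}=v^i+L_iv^{i+1}$ with an integer $L_i\ge1$;
- $a_{i+2}\ge2a_i$;
- the numbers $\omega_\theta(v^i)$ alternate in sign, and $|\omega_\theta(v^i)|\le1/a_i$.

*Lower bounds.* Suppose that $|\omega_\theta(u)|=O(1/a_i)$ for all $u\in K_\varepsilon(v^i)$. Since $\|u\|\le2\|v^i\|$, the integer
$$\det(u,v^i)=u_1\omega_\theta(v^i)-a_i\omega_\theta(u)$$
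is bounded. Each of its values is taken by at most five such $u$, because they differ by integer multiples of $v^i$. Hence
$$\#K_\varepsilon(v^i)=O(1).\tag{3.1}$$

Assume that the unit ball is not a rational polygon. If it has an irrational extreme slope $\theta$, Lemma 3.5(b) gives (3.1) with $\varepsilon=0$ for all $i$. Otherwise it has infinitely many extreme points in rational directions, and Lemma 3.5(a) gives infinitely many rigid vectors. In both cases, pass to an infinite subsequence along which the norms at least double. Proposition 2.1 with $\lambda=0$ yields $m(N)/n\to\infty$.

Now let the ball be a polygon with an irrational vertex slope $\theta$. The functionals of the two adjacent sides have the form $\lambda_0\pm\gamma\omega_\theta$ with $\gamma>0$. Thus
$$\|v\|\ge\lambda_0(v)+\gamma|\omega_\theta(v)|,\tag{3.2}$$
with equality on a cone that contains $v^i$ for all $i\ge i_0$. For such $i$ and $u\in K_\varepsilon(v^i)$, applying (3.2) to $v^i\pm u$ gives
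$$|\omega_\theta(u)|\le|\omega_\theta(v^i)|+\varepsilon\|v^i\|/\gamma.$$
This is $O(1/a_i)$ when $a_i\le T$, so (3.1) holds. All but $O(1)$ of these vectors have height at most $N/2$, and a fixed fraction of them form a chain for $\lambda=0$. We apply Proposition 2.1 to the vertex with the most convergents. Together with $m(N,\varepsilon)\ge n$, this proves the lower bound in (b).

*Upper bounds.* Around each irrational vertex direction take the cone $\pm\operatorname{cone}(v^{i_0},v^{i_0+1})$. Choose $i_0$ so large that these cones meet only at the origin and each lies in a quadrant. Cut the rest of the plane along the axes and the rational vertex directions. This gives finitely many rational cones on which the norm is linear, and each is a finite union of unimodular cones. Stencil blocks serve them with $O(n)$ arcs, which completes the proof of (a).

Let $C_0\ge1$ be a large constant, and let $I\ge i_0$ be the least index with $a_I\ge C_0T$. Then $I\le\kappa(T)+O(1)$, and
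$$\operatorname{cone}(v^{i_0},v^{i_0+1})=\operatorname{cone}(v^I,v^{I+1})\ \cup\bigcup_{i_0\le i<I}\operatorname{cone}(v^i,v^{i+2}).$$
Each $\operatorname{cone}(v^i,v^{i+2})$ lies on one side of the vertex, so Lemma 3.6 serves it with $8n$ arcs.

If $T=N$, the cone $\operatorname{cone}(v^I,v^{I+1})$ contains no nonzero displacement. Otherwise we use the stencil block of $\{v^I,v^{I+1}\}$. By (3.2), its error on $w=Av^I+Bv^{I+1}$ is at most
$$\gamma(A+B)/a_I\le\gamma w_1/a_I^2\le\varepsilon\|w\|,$$
provided that $C_0$ is large enough. The opposite cone is treated in the same way. ∎

*Proof of Proposition 3.4.* The set $K_\varepsilon(v)$ lies in an ellipse with foci $\pm v$ and minor semiaxis at most $\sqrt{3\varepsilon}\,\|v\|_2$. Suppose that $v$ is primitive and $\sqrt{3\varepsilon}\,\|v\|_2^2<1$. Then every $u\in K_\varepsilon(v)$ has $\det(u,v)=0$, so $\#K_\varepsilon(v)\le5$. Apply Proposition 2.1, with $\lambda=0$, to the vectors $(4^i,1)$ of height at most $N/2$ that satisfy this condition, and recall that $m(N,\varepsilon)\ge n$. ∎

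## 4. Networks with auxiliary nodes: general theory

In this section we prove the statements of Section 2.4. From Section 3 we use only Lemma 3.5 and the notation introduced before it.

### 4.1. The lower bound

*Proof of Proposition 2.1.* Let $G$ be $\varepsilon$-accurate, and delete the nodes that cannot be reached from any $\mathrm{in}(x)$. Define the potential
$$\phi(z)=\min_{x\in X}\bigl(\lambda(x)+\operatorname{dist}_G(\mathrm{in}(x),z)\bigr).$$
By (2.1), $\phi(\mathrm{out}(y))=\lambda(y)$. Since $d_G(x,x)=0$, we also have $\lambda(x)=\phi(\mathrm{out}(x))\le\phi(\mathrm{in}(x))\le\lambda(x)$. The reduced costs $\bar c(z,z')=c(z,z')+\phi(z)-\phi(z')$ are nonnegative. Along a shortest path for $(x,y)$ they add up to $d_G(x,y)-\lambda(y-x)$.

Fix $i$. There are at least $n/4$ points $x\in X$ with $x+v^i\in X$. For each of them, choose a simple shortest path for $(x,x+v^i)$. Its reduced cost lies in $[\delta_i,2\delta_i]$.

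Suppose that the paths of $x$ and $x+u$ share a node. Exchanging their final parts gives
$$\|v^i+u\|+\|v^i-u\|\le d_G(x,x+u+v^i)+d_G(x+u,x+v^i)\le2(1+\varepsilon)\|v^i\|,$$
so $u\in K_\varepsilon(v^i)$. Each arc therefore lies on at most $K$ of the chosen paths. All arcs of these paths have $\bar c\le2\delta_i$, whence
$$\sum_{f\in E:\ \bar c(f)\le2\delta_i}\frac{\bar c(f)}{\delta_i}\ge\frac n{4K}.$$
Now sum over $i$. Since the $\delta_i$ halve at each step, a fixed arc contributes at most $2+1+\frac12+\dots=4$. Thus $4\,\#E\ge nD/(4K)$. ∎

The lower bound in Theorem 2.2 is the case $\varepsilon=0$, $K=3$.

### 4.2. The upper bound

*Proof of the upper bound in Theorem 2.2.* All implied constants are absolute. Set
$$R=8k\,4^k,\qquad \ell=R^2/n,\qquad\tau=R^{-3}.$$
We prove that
$$m(N)=O\Bigl(\frac{\log k}{k}\,n^2+R^8\,n\,(1+D(N))\Bigr).\tag{4.1}$$
This is enough, because $R^8\le C^k$. If $N<R^3$, then $m(N)\le n^2\le R^6n$. We therefore assume that $N\ge R^3$, so that $\ell\le\tau/R$.

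Rotating the norm by a right angle does not change its depth. Hence it suffices to serve the pairs whose displacement $w$ satisfies $|w_2|\le w_1$.

**Step 1: classes of directions.** There are $O(n/k)$ displacements with $w_1<N/k$ or $\gcd(w_1,w_2)>k$. We serve their pairs by $O(n^2/k)$ direct arcs.

For $j\in\mathbb Z$ put $\theta_j=j\ell$ and $I_j=[\theta_j-2\ell,\theta_j+2\ell]$. A remaining pair has *class* $j$ if $w_2/w_1\in[\theta_j,\theta_{j+1})$. Only classes with $|\theta_j|\le2$ occur. Distinct slopes differ by at least $1/n$, and each carries at most $k$ of the remaining displacements. So a class contains at most $2kR^2n$ pairs.

Call $j$ *resonant* if some fraction $b/a$ with $1\le a<2N/R^2$ lies within distance $2/(aN)$ of $I_j$. The number of resonant classes is at most
$$\sum_{a<2N/R^2}O(a)\cdot O\Bigl(1+\frac1{aN\ell}\Bigr)=O(n/R^4).$$
We serve them by $O(kn^2/R^2)=O(n^2/k)$ direct arcs.

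**Step 2: classes where the curvature grows fast.** Define
$$\Gamma_j^-=\int_{[\theta_j-\tau,\theta_j]}\operatorname{dist}(\theta,I_j)\,d\sigma,\qquad\Gamma_j^+=\int_{[\theta_j,\theta_j+\tau]}\operatorname{dist}(\theta,I_j)\,d\sigma.$$
Call $j$ *regular* if
$$\min(\Gamma_j^-,\Gamma_j^+)\ge R\,\ell\,\sigma(I_j).\tag{4.2}$$
We claim that only $O(R^5(1+D(N)))$ classes are neither regular nor resonant.

By reflection, it is enough to count the nonresonant classes with $\Gamma_j^-<R\ell\sigma(I_j)$. Note that $\sigma(I_j)>0$ for each of them. Split them into $O(R^3)$ families, so that within a family the indices are congruent modulo $8$ and the slopes $\theta_j$ lie in an interval of length $\tau/2$. Let $j_0<\dots<j_s$ be one family, and write $\xi_i=\theta_{j_i}$. Thus $\xi_{i+1}\ge\xi_i+8\ell$.

Let $\lambda$ be the minorant given by the left tangent at $\zeta=\xi_0-2\ell$. For $\theta\ge\zeta$, the function
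$$g(\theta):=e_\lambda(1,\theta)=\int_{[\zeta,\theta]}(\theta-\theta')\,d\sigma(\theta')$$
is nondecreasing. Put $\gamma_i=g(\xi_i-3\ell)$ for $i\ge1$. These numbers are positive because $\sigma(I_{j_0})>0$. Since $\zeta\ge\xi_i-\tau$, we have $\gamma_i\le\Gamma_{j_i}^-<R\ell\sigma(I_{j_i})$. Hence, for $1\le i<s$,
$$\gamma_{i+1}\ge g(\xi_i+3\ell)\ge\gamma_i+\ell\sigma(I_{j_i})\ge(1+1/R)\gamma_i.\tag{4.3}$$

Each $I_{j_i}$ meets the support of $\sigma$, so it contains an extreme slope. Apply Lemma 3.5(c) to this slope with $M=\lfloor N/2\rfloor$. We obtain $v^i=(a_i,b_i)$ with $a_i\le N/2$ and with $b_i/a_i$ within $2/(a_iN)$ of $I_{j_i}$. As $j_i$ is not resonant, $a_i\ge2N/R^2$, and therefore $|b_i/a_i-\xi_i|\le3\ell$.

For $1\le i<s$, the slope $b_i/a_i$ lies strictly between $I_{j_{i-1}}$ and $I_{j_{i+1}}$, so $v^i$ is rigid. Both of these intervals meet $[-1,1]$, so $|b_i|\le a_i$ and $v^i$ has height at most $N/2$. Moreover
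$$\frac{2N}{R^2}\,\gamma_i\le e_\lambda(v^i)\le\frac N2\,\gamma_{i+1}.$$
By (4.3), increasing $i$ by $R^2+1$ multiplies the excess by at least
$$4R^{-2}(1+1/R)^{R^2}\ge4R^{-2}2^R\ge2.$$
Every $(R^2+1)$-th vector, taken in reverse order, thus gives a rigid chain. Hence $s-1\le(R^2+1)D(N)$, which proves the claim.

We serve these classes by $O(R^8n(1+D(N)))$ direct arcs. Only regular classes remain.

**Step 3: patterns.** Let $\mathcal H$ be the directed bipartite graph whose nodes are the $(k-1)$-subsets $A$ and the $k$-subsets $B$ of $\{0,\dots,2k-2\}$, with an arc $A\to B$ when $A\subset B$. Let $H\le k4^k$ be its number of arcs. Every node has degree $k$, so each side has $H/k$ nodes. Write $[A]=\sum_{i\in A}2^i$. This number determines $A$ and is less than $4^k/2$.

For each regular class $j$, use Dirichlet's theorem to fix $u=u(j)\in\mathbb Z^2$ with $1\le u_1\le N/R$ and $|\omega_{\theta_j}(u)|\le R/N$. For $x,y\in\mathbb Z^2$, consider the $H$ distinct pairs
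$$\bigl(x+[A]u,\ y+[B]u\bigr),\qquad A\to B\text{ an arc of }\mathcal H.$$
If at least one of them is a pair of class $j$, we call this family a *pattern* of class $j$, with *center* $z=(x+y)/2$. Every pair of class $j$ belongs to exactly $H$ patterns of class $j$. Pairs outside $X\times X$ need not be served.

Let
$$\Omega_j=\{v\in\mathbb R^2:\ N/(4k)\le v_1\le2N,\ \ v_2/v_1\in I_j\}.$$
Suppose that $w'$ is a displacement of class $j$, that $r$ is real with $|r|\le4^k$, and that $v=w'+ru$ or $v=w'/2+ru$. Then $|ru_1|\le N/(8k)$ and $|\omega_{\theta_j}(ru)|\le\ell N/(8k)$. It follows that $N/(4k)\le v_1\le2N$ and
$$|\omega_{\theta_j}(v)|\le\ell\Bigl(v_1+\frac N{8k}\Bigr)+\frac{\ell N}{8k}\le2\ell v_1,$$
so $v\in\Omega_j$. For a pattern of class $j$, the following vectors are all of this form and hence belong to $\Omega_j$:
$$w=y-x,\qquad w+2^iu\ \ (0\le i\le2k-2),\qquad P_A=z-(x+[A]u),\qquad Q_B=(y+[B]u)-z.$$
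The points $x,y$ have height $O(N)$, and a vector lies in at most five of the sets $\Omega_j$. Hence there are $O(n^2)$ patterns and $O(n)$ centers in total.

**Step 4: $k$ patterns share one copy of $\mathcal H$.** Two patterns, of classes $j$ and $j'$, are *compatible* if they have the same center and $|\theta_j-\theta_{j'}|\ge64k\tau$. We claim that any $k$ pairwise compatible patterns are served by one block with at most $3H$ arcs.

Let $\lambda_j$ support the norm at $\theta_j$, and write $e_j=e_{\lambda_j}$. By (2.2),
$$0\le e_j\le\Delta_j:=4N\ell\,\sigma(I_j)\qquad\text{on }\Omega_j.\tag{4.4}$$
Take one copy of $\mathcal H$, with all costs equal to zero. For each of the $k$ patterns, add the arcs $\mathrm{in}(x+[A]u)\to A$ and $B\to\mathrm{out}(y+[B]u)$ whenever the grid point belongs to $X$. Give them the costs
$$c_{\rm in}(A)=\lambda_j(P_A)-\sum_{i\in A}e_j(w+2^iu),\qquad c_{\rm out}(B)=\lambda_j(Q_B)+\sum_{i\in B}e_j(w+2^iu).$$
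The resulting graph is acyclic and has at most $H+k\cdot2H/k=3H$ arcs. Every path between terminals uses exactly one arc $A\to B=A\cup\{i\}$.

If the path enters and leaves through the same pattern, its displacement is $P_A+Q_B=w+2^iu$. Its cost is
$$\lambda_j(w+2^iu)+e_j(w+2^iu)=\|w+2^iu\|,$$
as required.

Suppose that the path enters through a pattern of class $j$ and leaves through another one, of class $j'$. Since the centers agree, its displacement is $P+Q$, where $P\in\Omega_j$ is the vector $P_A$ of the first pattern and $Q\in\Omega_{j'}$ is the vector $Q_B$ of the second. By (4.4), its cost is at least
$$\|P\|+\|Q\|-k\Delta_j-\Delta_{j'}.\tag{4.5}$$
The slopes of $P$ and $Q$ differ by at least $64k\tau-4\ell\ge32k\tau$. The slope $\theta^*$ of $P+Q$ is a weighted mean of them, and both weights are at least $1/(16k)$. So $\theta^*$ is at distance at least $2\tau$ from both slopes, and at distance more than $\tau$ from $\theta_j$ and $\theta_{j'}$.

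Let $\lambda^*$ support the norm at $\theta^*$. By (2.2) and (4.2),
$$e_{\lambda^*}(P)\ge\frac N{4k}\min(\Gamma_j^-,\Gamma_j^+)\ge\frac R{16k}\,\Delta_j\ge k\Delta_j.$$
Likewise $e_{\lambda^*}(Q)\ge k\Delta_{j'}$. Since
$$\|P\|+\|Q\|-\|P+Q\|=e_{\lambda^*}(P)+e_{\lambda^*}(Q),$$
the quantity (4.5) is at least $\|P+Q\|$. The graph is therefore a block, and the claim follows.

**Step 5: covering the regular classes.** Select each pattern independently with probability $(\ln k)/H$. The expected number of selected patterns is $O(n^2\log k/H)$. A pair of a regular class belongs to no selected pattern with probability at most $1/k$. Hence there is a selection $\mathcal S$ such that
$$\frac{3H}k\,\#\mathcal S+\#\{\text{uncovered pairs}\}=O\Bigl(\frac{\log k}k\,n^2\Bigr).\tag{4.6}$$
Serve the uncovered pairs by direct arcs. As long as $\mathcal S$ contains $k$ pairwise compatible patterns, remove them and serve them as in Step 4. The number of arcs used in these two operations is bounded by (4.6).

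Consider the patterns left at a given center. A maximal pairwise compatible subfamily has fewer than $k$ members. For every remaining pattern, $\theta_j$ is within $64k\tau$ of the corresponding slope of one of these members. So its vector $w$ lies in one of fewer than $k$ sectors, truncated at $w_1\le2N$. Each sector contains $O(k\tau n+N)=O(k\tau n)$ lattice points.

A center and a vector $w$ determine at most five patterns. Summing over the centers, the remaining patterns contain
$$O(n\cdot k^2\tau n\cdot H)=O(k^34^kR^{-3}n^2)=O(n^2/k)$$
pairs, which we serve by direct arcs.

All pairs are now served. Adding the contributions of Steps 1, 2 and 5 gives (4.1). ∎

## 5. Conclusion

We have identified the range of the exact reductions of [3] among all uncapacitated networks that do not depend on the histograms. Linear size extends from the 1-norm and the $\infty$-norm to the rational polygons, and to no other norm. Quadratic size is necessary precisely when the depth is linear in $n$, which happens for the $p$-norms with $n\le p<\infty$. For a fixed norm the size is always $o(n^2)$, no better rate holds in general, and all intermediate exponents occur.

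Theorem 2.2 does not determine the order of $m(N)$ for every norm of small depth, and we do not claim that either of its bounds is sharp for the Euclidean norm. Histograms in higher dimension are not treated here.

## References

[1] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice Hall, 1993.

[2] G. Auricchio, F. Bassetti, S. Gualandi, and M. Veneroni, *Computing Kantorovich-Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs*, NeurIPS, 2018; arXiv:1805.07416.

[3] F. Bassetti, S. Gualandi, and M. Veneroni, *On the computation of Kantorovich-Wasserstein distances between 2D-histograms by uncapacitated minimum cost flows*, arXiv:1804.00445, 2018.

[4] S. Bhore and C. D. Tóth, *Euclidean Steiner spanners: light and sparse*, arXiv:2206.09648, 2022.

[5] H.-C. Chang and T. Ophelders, *Planar emulators for Monge matrices*, Canadian Conference on Computational Geometry, 2020.

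[6] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, FOCS, 2022.

[7] J. Gudmundsson, O. Klein, C. Knauer, and M. Smid, *Small Manhattan networks and algorithmic applications for the Earth Mover's Distance*, European Workshop on Computational Geometry, 2007.

[8] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 6th ed., Oxford University Press, 2008.

[9] M. van Herk, *A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels*, Pattern Recognition Letters, 13 (1992), pp. 517–521.

[10] H. Le and S. Solomon, *Truly optimal Euclidean spanners*, FOCS, 2019.

[11] H. Ling and K. Okada, *An efficient Earth Mover's Distance algorithm for robust histogram comparison*, IEEE Trans. Pattern Anal. Mach. Intell., 29 (2007), pp. 840–853.

[12] N. Pippenger and L. G. Valiant, *Shifting graphs and their applications*, J. ACM, 23 (1976), pp. 423–432.

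[13] C. D. Tóth, *Minimum weight Euclidean $(1+\varepsilon)$-spanners*, arXiv:2206.14911, 2022.
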